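# An Ohm's Law for Spike Timing: The Optimal Precision of Clock-Free Temporal Coding under Independent Synaptic Jitter

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how precisely a network of spiking neurons can time its output when it has no external clock and its synaptic delays carry independent jitter of finite Fisher information. For feedforward networks with at most one spike per neuron, an effective resistance of the wiring bounds the mean square error from below, to leading order in the jitter and for every neuron model. For small jitter and generic linear target functions, the linear neurons of Maass attain this bound up to a factor that is close to 1 for nearly Gaussian jitter.

Our main result evaluates the optimum for carrying a spike time through $k$ layers wired according to an arbitrary symmetric graph. Let $q_s$ be the probability that the random walk on this graph is back at the output site after $2s$ steps. Equal weights give an error proportional to $\sum_{s<k}q_s$. The optimal error is proportional to $\sum_{s<k}q_{s^2}$, up to constants that do not depend on the graph or on $k$. Excitatory linear neurons attain it if the jitter is small compared with $1/k$.

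On graphs of bounded degree, the same sum gives the optimal error at a fixed noise level for networks of arbitrary automata with noisy internal clocks and bounded firing rates. All our constructions are designed for one output and a given time horizon.

## 1 Introduction

Maass (1996) showed that a spiking neuron can compute a weighted sum of the firing times of its predecessors, and derived from this a fast simulation of sigmoidal neural nets. His theorem uses two idealizations. Values are read against reference times, and noise is made negligible by raising the synaptic gain. In his remarks he proposed to dispense with both: pools of neurons should average out the jitter, spikes should be timed only relative to each other, and a recurrent network should generate its own rhythm. Later work extended the simulation to Hopfield nets (Maass and Natschläger, 1997) and analyzed its expressive power without noise (Singh et al., 2023).

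These results do not say how good such a computation can be. The difficulty is specific to temporal coding. A corrupted bit can be restored by a majority vote. But if a whole layer fires slightly late, no later neuron can notice, since the input might have come late. Some timing noise must therefore survive every design. We ask how much survives on a given wiring, and whether any neuron does better than the linear one.

The answer is an electrical resistance. Replace every synapse by a unit resistor, inject at each input a current equal to the partial derivative of the target function, and extract the total at the output. To leading order, the dissipated energy bounds the error of every single-spike neuron model from below. For small jitter and generic linear targets, linear neurons essentially attain it (Theorem 1).

On a general wiring the optimal weights can require inhibition. Our main result (Theorem 2) concerns $k$ layers joined according to one symmetric graph, with random walk $P$ and output site $o$. For the task of carrying a spike time through these layers, the mean square error is proportional to

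$$\sum_{s<k}P^{2s}(o,o)\quad\text{with equal weights,}\qquad\quad\sum_{s<k}P^{2s^2}(o,o)\quad\text{at best.}$$

The optimum is determined up to constant factors, and for small jitter it is attained by excitatory linear neurons. On a chain the error falls from order $\sqrt k$ to order $\log k$. On a planar sheet it falls from order $\log k$ to a constant. Fixed recurrent weights suffice if each site has $O(\log k)$ neurons (Theorem 3). On graphs of bounded degree, the same sum remains the exact order of the optimum at fixed noise when the sites are arbitrary automata with noisy clocks and bounded firing rates (Theorem 4).

Effective resistance is well known as the variance of the best estimate of clock offsets from noisy pairwise measurements (Karp et al., 2003; Barooah and Hespanha, 2007). The lower bound in Theorem 1 transfers that idea to firing times. It combines the shifting argument of distributed computing (Lundelius and Lynch, 1984) with the van Trees inequality (see Gill and Levit, 1995).

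Resistance also appears in the analysis of particular linear synchronization rules (e.g. Lall et al., 2021). For local averaging on lattices, and for broad classes of translation-invariant linear feedback, fluctuations diverge in dimensions one and two (Hammersley, 1967; Bamieh et al., 2012). Nakano et al. (2021) found, by linearization and simulation, that a shear flow removes the divergence in dimension two. These works treat specified rules. We are not aware of an earlier determination of the optimum over all rules on every symmetric graph.

The passage from $s$ to $s^2$ recalls the acceleration of Markov chains by lifting (Chen et al., 1999; Diaconis et al., 2000), although here it holds on every graph. Our proof applies Steiner symmetrization (Pólya and Szegő, 1951) along the time axis. The lower bound in Theorem 4 uses a site-dependent form of the time rescaling of Ramírez and Varadhan (1996) and Di Terlizzi and Baiesi (2019).

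The rest of this section defines the model and the mechanism behind the proofs. Section 2 treats general wirings, section 3 symmetric layered wirings, section 4 recurrent networks, and section 5 arbitrary spike trains. Each theorem is stated after its proof.

A *wiring* $\Gamma$ is a finite acyclic directed multigraph. Its vertices are neurons and its edges are synapses. Its sources $a_1,\dots,a_n$ are the inputs, and its only sink is the output. Input $a_i$ fires at time $z_i$. A reference spike, if there is one, counts as an input.

If $u$ fires at time $t_u$, its spike crosses the synapse $e=(u,v)$ and arrives at time
$$A_e=t_u+d_e+\xi_e .$$
The delays $d_e>\delta$ may be chosen freely. The *jitters* $\xi_e$ are independent, with mean $0$ and variance $\sigma^2$. They have a common absolutely continuous density $p$ on $\mathbf R$, which vanishes outside $[-\delta,\delta]$ and has finite Fisher information $J=\int p'^2/p$.

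Our lower bounds involve $1/J$ and our upper bounds involve $\sigma^2$. One always has $\sigma^2J\ge1$. For the density proportional to $\cos^2(\pi\xi/2\delta)$ the product is $\pi^2/3-2<1.3$, and for smoothly truncated Gaussians it is arbitrarily close to $1$.

A *clock-free neuron* is any measurable rule that computes a firing time from the arrival times and a private random seed, such that adding $h$ to all arrival times adds $h$ to the firing time. The value $\infty$ stands for silence. Different neurons may use different rules. This allows arbitrary postsynaptic potentials, leaks, dendritic nonlinearities and synaptic failures. A *network on* $\Gamma$ places such a neuron at every vertex other than the inputs.

A *linear neuron* is the special case studied by Maass. Its potential is $\sum_e w_e\,\varepsilon(t-A_e)$, where $\varepsilon(s)=0$ for $s\le0$ and $\varepsilon(s)=s$ for $0\le s\le\Delta$. We normalize $\sum_ew_e=1$ and let the neuron fire when its potential first reaches $\Delta/2$. It is *excitatory* if all $w_e\ge0$.

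Put $W=\sum_e|w_e|$, and suppose that all arrivals lie within $\rho$ of a common time, where $4W\rho<\Delta$. Up to the last arrival the potential is at most $2W\rho<\Delta/2$. It then reaches the threshold while all responses are still linear. Hence
$$t_v=\Delta/2+\sum_ew_eA_e.\tag{1}$$

The key mechanism is a symmetry of all clock-free networks. Let $\varphi$ be a real function on the neurons, and write $\nabla_e\varphi=\varphi(v)-\varphi(u)$ for $e=(u,v)$. Induction along $\Gamma$ shows that, for fixed seeds,
$$z_i\mapsto z_i+h\varphi(a_i),\quad \xi_e\mapsto\xi_e+h\nabla_e\varphi\qquad\text{causes}\qquad t_v\mapsto t_v+h\varphi(v)\ \text{ for all }v.\tag{2}$$
Indeed, all arrivals at $v$ move by the same amount $h\varphi(v)$. No neuron can detect this perturbation. Its statistical cost is measured by $\sum_e(\nabla_e\varphi)^2$, the energy dissipated by the voltage $\varphi$.

## 2 The Resistance Law

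Let $r\in\mathbf R^n$ satisfy $\sum_ir_i=1$. An *$r$-flow* is a real function $f$ on the synapses that has outflow $r_i$ at $a_i$, has inflow $1$ at the output, and is conserved elsewhere. Negative values are allowed. Define
$$R(r)=\min\Big\{\sum_ef_e^2:\ f\text{ is an }r\text{-flow}\Big\}.$$
By Lagrange's rule the minimizer has the form $f_e=\nabla_e\varphi_r$ for some voltage $\varphi_r$, which we normalize by $\varphi_r(a_1)=0$. Summation by parts gives
$$R(r)=\sum_e(\nabla_e\varphi_r)^2=\varphi_r(\mathrm{out})-\sum_ir_i\varphi_r(a_i).\tag{3}$$
For a single input, $R$ is the effective resistance between input and output (see Lyons and Peres, 2016).

We begin with the lower bound. Let the target $F:\mathbf R^n\to\mathbf R$ be continuously differentiable, with $F(z_1+h,\dots,z_n+h)=F(z)+h$. Let $Q$ be a cube of side $\gamma$. Draw $z\in Q$ with independent coordinates, each with the $\cos^2$ density on its interval. This density has Fisher information $4\pi^2/\gamma^2$. Put $r=\mathbf E\nabla F(z)$, so that $\sum_i r_i=1$.

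Fix a network and put $\mathrm{Err}=t_{\rm out}-F(z)$. We may assume that $\mathbf E\,\mathrm{Err}^2<\infty$. Let $\psi$ be the joint density of $\omega=(z,\xi)$. For an arbitrary voltage $\varphi$, let $g$ be the direction in which (2) moves $\omega$. With $\chi(t)=m\tanh(t/m)$, consider
$$H(h)=\mathbf E\,\chi\big(\mathrm{Err}(\omega+hg)\big).$$

We compute $H'(0)$ in two ways. By (2) and dominated convergence,
$$H'(0)=\mathbf E\Big[\chi'(\mathrm{Err})\Big(\varphi(\mathrm{out})-\sum_i\partial_iF(z)\,\varphi(a_i)\Big)\Big].$$
We can also move the shift onto the density. Since $h\mapsto\psi(\cdot-hg)$ is differentiable in $L^1$ and $\chi$ is bounded,
$$H'(0)=\mathbf E[\chi(\mathrm{Err})\,\Lambda],\qquad\Lambda=-g\cdot\nabla\psi/\psi.$$
The score $\Lambda$ is a sum of independent centered terms, one for each coordinate of $\omega$. We apply Cauchy–Schwarz, use $|\chi(t)|\le|t|$, and let $m\to\infty$. This gives
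$$\mathbf E\,\mathrm{Err}^2\ \ge\ \frac{\big(\varphi(\mathrm{out})-\sum_ir_i\varphi(a_i)\big)^2}{J\sum_e(\nabla_e\varphi)^2+4\pi^2\gamma^{-2}\sum_i\varphi(a_i)^2}.\tag{4}$$
If $\varphi$ vanishes on the inputs, then $z$ is not perturbed, and (4) holds for every fixed $z$.

For $\varphi=\varphi_r$, equation (3) shows that the right side of (4) is at least $R(r)/J-K/(\gamma J)^2$, where $K=4\pi^2\sum_i\varphi_r(a_i)^2$.

We now turn flows into networks. Let $f$ be an $r$-flow whose inflow $I(v)$ is nonzero at every non-input neuron. Give each synapse $e$ into $v$ the weight
$$w_e=f_e/I(v).$$
Choose the delays so that, for $z=0$ and $\xi=0$, the spikes into each neuron arrive simultaneously. If $\delta$ and the spread of the $z_i$ are small enough, (1) holds at every neuron.

Let $\eta_v$ be the deviation of $t_v$ from its value for $z=0$, $\xi=0$. By (1),
$$I(v)\eta_v=\sum_{e=(u,v)}f_e(\eta_u+\xi_e).$$
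When we sum over $v$, conservation cancels all hidden neurons. So, for a constant $T$,
$$t_{\rm out}=T+\sum_ir_iz_i+\sum_ef_e\xi_e.\tag{5}$$
The noise has variance $\sigma^2\sum_ef_e^2$. If $f\ge0$, the neurons are excitatory. In that case neurons with $I(v)=0$ do not affect the output and can be ignored.

It remains to arrange that $I(v)\ne0$. For each $i$, fix a unit flow $f^i$ from $a_i$ to the output by averaging over all directed paths between them. The inflow of $\sum_ir_if^i$ at $v$ is a linear form in $r$ that is positive for positive $r$. Call $r$ *generic* if none of these finitely many forms vanishes at $r$. For generic $r$, all but finitely many flows on the segment from $\sum_i r_if^i$ to the minimizer have nonzero inflow at every non-input neuron. This proves our first result.

**Theorem 1.** *Let $\Gamma$ be any wiring.*

*(a) Let $F$, $Q$ and $r$ be as above. Every network of clock-free neurons on $\Gamma$ satisfies*
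$$\sup_{z\in Q}\mathbf E\,(t_{\rm out}-F(z))^2\ \ge\ \frac{R(r)}{J}-\frac{K}{\gamma^2J^2}.$$
*Here $K$ depends only on $\Gamma$ and $r$, and $K=0$ for a single input.*

*(b) For every generic $r$ and every $R'>R(r)$, some network of linear neurons on $\Gamma$ computes $T+\sum_ir_iz_i$, for a constant $T$, with mean square error at most $\sigma^2R'$. This holds whenever $\delta$ and the spread of the inputs are below a positive bound that depends on $\Gamma,r,R'$ and $\Delta$.*

**Remarks:**

1. If a fixed jitter density is scaled to width $\delta\to0$, then $1/J$ is of order $\delta^2$ and the correction in (a) is of order $\delta^4$. For generic linear targets, no neuron model can therefore beat the linear neuron asymptotically by more than the factor $\sigma^2J$. For nonlinear $F$, cubes of side $\sqrt\delta$ around a point $z$ give the asymptotic lower bound $R(\nabla F(z))/J$. We do not claim that this bound is attained.

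2. Suppose that $\Gamma$ consists of $L$ consecutive layers of synapses, and that layer $j$ transmits $M_j$ spikes on average. Silent synapses can be dropped from $\Lambda$: the event that $e$ is silent is independent of $\xi_e$, and on this event $\xi_e$ has no effect. The remaining terms are still orthogonal, as one sees by taking them in topological order. Let $\varphi$ start at $0$ and rise by $1/M_j$ across layer $j$. Then
$$\mathbf E\,\mathrm{Err}^2\ge\frac1J\sum_j\frac1{M_j}\ge\frac{L^2}{J\sum_jM_j}.$$
So root mean square error $\epsilon$ at depth $L$ costs at least $L^2/(J\epsilon^2)$ transmissions. For relaying a spike time, pools of equal size meet this bound up to the factor $\sigma^2J$.

3. Inhibition can help by an unbounded factor. Take one input $a$ and two hidden neurons $u,v$. Use $m$ parallel synapses for each of $a\to v$, $u\to v$ and $u\to\mathrm{out}$, and single synapses for $a\to u$ and $v\to\mathrm{out}$. Then $R\le3/m$. A nonnegative flow must send a total of at least $1$ through the two single synapses, so its energy is at least $1/2$. The next section shows that no such gap occurs for symmetric layered wiring.

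## 3 Optimal Precision of Layered Networks with Symmetric Wiring

Let $G$ be a finite or countable set of *sites*, with nonnegative integers $c(x,y)=c(y,x)$ such that $0<c(x):=\sum_yc(x,y)<\infty$. The random walk on $G$ has transition probabilities $P(x,y)=c(x,y)/c(x)$. Fix a site $o$ and put
$$S_k=\frac1{c(o)}\sum_{s=0}^{k-1}P^{2s^2}(o,o).$$

We number the layers backwards from the output, by their *depth* $s=0,\dots,k$. Each layer has one neuron per site. There are $c(x,y)$ synapses from site $y$ at depth $s+1$ to site $x$ at depth $s$. The output is site $o$ at depth $0$. All neurons at depth $k$ fire at time $0$ and count as one input. The task is to fire at a prescribed time.

Let $\Gamma_k$ be the finite wiring formed by the output and its ancestors, and let $R_k$ be its resistance. Let $R_k^+$ be the least energy of a *nonnegative* unit flow on $\Gamma_k$. We will show that both have the order of $S_k$.

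For finitely supported functions $u_s(x)$ with $u_s=0$ for $s\ge k$, define
$$D(u)=\sum_{s\ge0}\sum_{x,y}c(x,y)\big(u_s(x)-u_{s+1}(y)\big)^2,\qquad \tilde R_k=\sup_{u\neq0}\frac{u_0(o)^2}{D(u)}.$$
Summing a unit flow against the differences of $u$ gives $u_0(o)$. Hence Cauchy–Schwarz yields
$$\tilde R_k\le R_k\le R_k^+.\tag{6}$$

**Evaluation of $\tilde R_k$.** The operator $P$ is a self-adjoint contraction of $\ell^2(G,c)$, and
$$D(u)=\sum_s\big(\|u_s\|^2+\|u_{s+1}\|^2-2\langle u_s,Pu_{s+1}\rangle\big)=\langle u,M(P)u\rangle .$$
Here $M(\lambda)$ is the $k\times k$ tridiagonal matrix with diagonal $(1,2,\dots,2)$ and off-diagonal entries $-\lambda$. It is positive definite for $|\lambda|\le1$.

Let $\pi_o$ be the spectral probability measure of $P$ at $o$, so that $\int\lambda^j\,d\pi_o=P^j(o,o)$. Maximizing a linear form against the quadratic form $D$ gives
$$\tilde R_k=\frac1{c(o)}\int \big(M(\lambda)^{-1}\big)_{00}\,d\pi_o(\lambda).$$
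The integrand is even in $\lambda$. For $\lambda=1/\cosh\alpha$, the matrix $M(\lambda)$ maps the vector $(\sinh\alpha(k-s))_{s<k}$ to $(\cosh(\alpha k)\tanh\alpha,0,\dots,0)$. With $\theta=\tanh\alpha=\sqrt{1-\lambda^2}$ we obtain
$$\big(M(\lambda)^{-1}\big)_{00}=\tanh(k\alpha)/\theta,$$
with the limiting values $k$ at $|\lambda|=1$ and $1$ at $\lambda=0$.

Put $m=\min(k,1/\theta)$. Since $\tanh$ is concave on $[0,\infty)$, $\alpha\ge\theta$ and $\tanh1>3/4$, the integrand lies between $3m/4$ and $m$. On the other hand,
$$\frac{2m}3\le\int_0^m(1-s^2\theta^2)\,ds\le\sum_{s<k}(1-\theta^2)^{s^2}\le\min\Big(k,\,1+\frac{\sqrt\pi}{2\theta}\Big)\le2m .$$
The sum in the middle is $\sum_{s<k}\lambda^{2s^2}$, whose integral is $c(o)S_k$. Therefore
$$\tfrac38S_k\le\tilde R_k\le\tfrac32S_k.\tag{7}$$

**Removal of inhibition.** Let $D_+(u)$ be defined like $D(u)$, with each difference replaced by its positive part. Let $f$ be the optimal nonnegative flow. It minimizes a convex quadratic function under linear constraints. So the Karush–Kuhn–Tucker conditions provide multipliers $u$ on $\Gamma_k$, with $u_k=0$, such that
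$$f_e=\big(u_s(x)-u_{s+1}(y)\big)_+$$
for every synapse $e$ from $(y,s+1)$ to $(x,s)$. Summation by parts gives $u_0(o)=\sum_ef_e^2=R_k^+$.

Replace $u$ by its positive part, which increases none of these positive differences. Then extend it by zero outside $\Gamma_k$. A synapse outside $\Gamma_k$ ends at a neuron outside $\Gamma_k$, so it contributes nothing to $D_+$. We now have
$$u\ge0,\qquad u_0(o)=R_k^+,\qquad D_+(u)\le R_k^+ .$$

This controls differences of one sign only. We will control both signs by sorting the values of $u$ at each site.

For a nonnegative sequence $a=(a_0,a_1,\dots)$ with finite support, let $a^*$ be its decreasing rearrangement. We need two inequalities:
$$\sum_j(a_j^*-b_j^*)_+^2\le\sum_j(a_j-b_j)_+^2,\qquad\quad\sum_j(a_j^*-a_{j+1}^*)^2\le\sum_j(a_j-a_{j+1})_+^2.\tag{8}$$
The first holds because $t\mapsto t_+^2$ is convex: if $a_i\ge a_j$ and $b_i\le b_j$, exchanging $b_i$ and $b_j$ does not increase the sum. For the second, note that $a$ must descend from its maximum to $0$. Every gap $[a_{j+1}^*,a_j^*]$ is therefore covered by a descending step of $a$. The square of a step is at least the sum of the squares of the gaps that it covers.

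Put $a_j(x)=u_{2j}(x)$ and $b_j(x)=u_{2j+1}(x)$. Because $c$ is symmetric,
$$D_+(u)=\sum_{x,y}c(x,y)\sum_j\Big[\big(a_j(x)-b_j(y)\big)_+^2+\big(b_j(y)-a_{j+1}(x)\big)_+^2\Big].\tag{9}$$
Apply the first inequality of (8) to both terms. The rearrangement of $(a_1,a_2,\dots)$ is termwise at most $a^*$, so the second term bounds $\sum_j(b_j^*(y)-a_j^*(x))_+^2$. The two signs are now both covered, and we obtain
$$X:=\sum_{x,y}c(x,y)\sum_j\big(a_j^*(x)-b_j^*(y)\big)^2\le D_+(u).$$
Moreover, for every $y$, the quantity $(a_j(x)-a_{j+1}(x))_+^2$ is at most twice the bracket in (9). The second inequality of (8) therefore gives
$$Y:=\sum_xc(x)\sum_j\big(a_j^*(x)-a_{j+1}^*(x)\big)^2\le2D_+(u).$$

Define $u_{2j}^*=a_j^*$ and $u_{2j+1}^*=b_j^*$. Then $u_s^*=0$ for $s\ge k$, and $u_0^*(o)\ge R_k^+$. By the triangle inequality,
$$D(u^*)\le X+(\sqrt X+\sqrt Y)^2\le7D_+(u)\le7R_k^+ .$$
Hence $\tilde R_k\ge R_k^+/7$. Together with (6) and (7), this yields
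$$\tfrac13S_k\le\tilde R_k\le R_k\le R_k^+\le11S_k.\tag{10}$$

In an excitatory network every arrival deviates from its nominal time by at most $k\delta$. So (1) and (5) apply as soon as $4k\delta<\Delta$.

Finally, consider equal weights. Each synapse into $(x,s)$ then carries the flow $P^s(o,x)/c(x)$. By reversibility, depth $s$ contributes the energy $\sum_xP^s(o,x)^2/c(x)=P^{2s}(o,o)/c(o)$. We have arrived at the main result.

**Theorem 2.** *Let $(G,c)$ be any symmetric wiring as above, and let $k\ge1$.*

*(a) Every network of clock-free neurons on $\Gamma_k$ misses every prescribed output time with mean square error at least $S_k/(3J)$.*

*(b) If $4k\delta<\Delta$, some network of excitatory linear neurons on $\Gamma_k$, with layer-dependent weights, has output variance at most $11\sigma^2S_k$.*

*(c) Under the same condition, equal weights give the output variance $\sigma^2c(o)^{-1}\sum_{s<k}P^{2s}(o,o)$.*

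**Remarks:**

1. The optimal error, in units of $\sigma^2$, is bounded in $k$ if and only if $\sum_sP^{2s^2}(o,o)<\infty$. If $P^{2s}(o,o)$ has order $s^{-d/2}$, this means $d>1$, whereas equal weights require $d>2$. The standard return probabilities give the following orders for $k\ge2$.

| wiring | equal weights | optimum |
|---|---|---|
| infinite chain | $\sqrt k$ | $\log k$ |
| infinite planar grid | $\log k$ | $1$ |
| square torus with $N$ sites | $\log\min(k,N)+k/N$ | $1+k/N$ |

2. Every symmetric wiring of bounded degree on $N$ sites has $S_k$ of order at least $1+k/N$. So nearest-neighbor connections in two dimensions are as good for this task, up to a constant, as any long-range connections.

3. The condition on $\delta$ can be relaxed at the price of a small failure probability. In the ideal recursion (1), each arrival deviates by a linear form in the jitters whose squared coefficients sum to at most $k$. By Hoeffding's inequality, an excitatory network with $M$ synapses follows this recursion except with probability $2M\exp(-\Delta^2/(32k\delta^2))$.

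## 4 Consequences for Recurrent Networks

We now consider recurrent networks that operate in rounds. All neurons fire at time $0$, and the spikes of each round determine those of the next. Weights do not depend on the round. Postsynaptic potentials have finite duration, and delays and refractory periods are long enough to separate the rounds. Thus a neuron retains timing information only through synapses, which may include synapses onto itself.

From here on we assume that $c(x,x)\ge c(x)/2$ for all sites $x$.

The weights of an excitatory linear network are the transition probabilities of a walk that starts at the output and follows synapses backwards. By (5), the output variance in round $k$ is
$$\sigma^2\sum_{t<k}\sum_e\Pr(\text{the walk uses }e\text{ at step }t)^2.\tag{11}$$
We call the double sum the energy of the walk. We need a time-homogeneous walk whose energy is comparable with that of the optimal flow.

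Let $\ell=\lceil\log_2(k+1)\rceil$, and take the optimal nonnegative flow for $2^\ell-1<2k$ layers. Its energy $R^+$ is at most $22S_k$, because the terms of $S_k$ are nonincreasing. Write $f_s(e)$ for the flow on a synapse $e$ into depth $s$, and put $E_s=\sum_ef_s(e)^2$. Let $\mu_s(x)$ be the inflow at $(x,s)$. Then $\mu_s$ is a probability distribution, and $\sum_x\mu_s(x)^2/c(x)\le E_s$.

For $0\le j<\ell$, choose $s_j$ to minimize $E_s$ over $2^j-1\le s<2^{j+1}-1$. Put $\mu^j=\mu_{s_j}$. Then $\mu^0$ is concentrated at $o$, and
$$s_{j+1}-s_j\le3\cdot2^j,\qquad\sum_j2^j\sum_x\frac{\mu^j(x)^2}{c(x)}\le R^+.\tag{12}$$

Each site receives a *waiting neuron* for every $j<\ell$ and a *travel neuron* for every $j<\ell-1$. Neurons that the walk cannot reach are omitted. The walk starts at waiting neuron $0$ of site $o$.

From waiting neuron $j$, it moves with probability $2^{-j}$ to travel neuron $j$ of the same site, and otherwise stays. In the last waiting neuron it stays forever.

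For the travel neurons we use the familiar device of replacing a time-dependent strategy by its occupation measure. Put
$$F_j(e)=\sum_{s_j\le s<s_{j+1}}f_s(e),\qquad g_j(x)=\sum_{s_j\le s\le s_{j+1}}\mu_s(x).$$
From travel neuron $j$ at $x$, the walk crosses a synapse $e$ into $x$ backwards with probability $F_j(e)/g_j(x)$, and reaches travel neuron $j$ at the other end. With the remaining probability $\mu^{j+1}(x)/g_j(x)$ it moves to waiting neuron $j+1$ at $x$. Every transition that involves a waiting neuron is divided equally among $c(x,x)$ parallel synapses.

Let $P_j$ be the substochastic matrix of the moves among the travel neurons $j$. Conservation of flow says that
$$g_j=\mu^j+g_jP_j.\tag{13}$$
Suppose that the walk reaches waiting neuron $j$ at $x$ with probability at most $\mu^j(x)$, as is true for $j=0$. By (13), the expected number of visits to travel neuron $j$ at $x$ is then at most $g_j(x)$. This gives the same supposition for $j+1$, so it holds for all $j$.

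At any given step, the walk enters travel neuron $j$ at $x$ from the waiting neuron with probability at most $2^{-j}\mu^j(x)$. By (13) and induction on time, it occupies that travel neuron with probability at most $2^{-j}g_j(x)$.

We bound each sum of squares in (11) by the largest term times the sum of the terms.

- A synapse between travel neurons contributes at most $2^{-j}F_j(e)^2\le3\sum_{s_j\le s<s_{j+1}}f_s(e)^2$. The total is at most $3R^+$.
- The synapses used to pass from travel neuron $j$ to waiting neuron $j+1$ at $x$ contribute at most $\mu^{j+1}(x)^2/c(x,x)$. By (12), the total is at most $2R^+$.
- Waiting neuron $j$ at $x$ is occupied with probability at most $\mu^j(x)$, and for at most $2^{j+1}\mu^j(x)$ of the first $k$ steps on average. By (12), the moves from waiting neurons contribute at most $4R^+$.

The energy is thus at most $9R^+\le200S_k$. The network has at most $4\ell\,c(x,y)$ synapses from site $y$ to site $x$.

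Conversely, unroll any network with at most that many synapses. Apply (4) to a voltage that depends only on the site and the round. This gives the lower bound $\tilde R_k/(4\ell J)$, and completes the proof of the following statement.

**Theorem 3.** *Assume $c(x,x)\ge c(x)/2$ and $4k\delta<\Delta$, and let $\ell=\lceil\log_2(k+1)\rceil$. There is a recurrent network of excitatory linear neurons with fixed weights whose output, in each of the first $k$ rounds, deviates from an exactly periodic spike train with mean square error at most $200\sigma^2S_k$. It has fewer than $2\ell$ neurons per site and at most $4\ell\,c(x,y)$ synapses from $y$ to $x$.*

*Every network of clock-free neurons that operates in rounds with at most these numbers of synapses has mean square error at least $S_k/(12\ell J)$ in round $k$.*

**Remark:** On a chain the factor $\ell$ can be avoided. Cut the chain into consecutive stages of lengths $1,2,4,\dots$, starting at the output. In stage $j$, a neuron averages two relay lines, of $2^j$ and $2^{j+1}$ synapses, that come from the next stage. This takes three neurons per site.

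The walk reaches stage $j$ at a time that is uniform on $2^j$ consecutive values. So the stage has energy $3\cdot2^j\cdot2^j\cdot4^{-j-1}=3/4$. As long as (1) holds, the variance in round $k$ is at most $\frac34\sigma^2(1+\log_2k)$. This is the optimal order, reached with the weights $1$ and $1/2$ alone.

## 5 Arbitrary Spike Trains at a Fixed Noise Level

So far our lower bounds have assumed single spikes or rounds, and our upper bounds have assumed small jitter. We now remove both assumptions, in a model with much more powerful units.

Assume that $c(x)\le b$ for all $x$, and still that $c(x,x)\ge c(x)/2$. There are $c(x,y)$ synapses from $x$ to $y$. Every transmission has an independent delay with an absolutely continuous density $p$, supported in $[1,2]$, of finite Fisher information $J$. Spikes may carry labels from a finite alphabet, which one can realize by parallel synapses.

Each site is an *automaton* with unlimited memory. Its internal clock is a Poisson process of *ticks* with rate $1$. Its *events* are its ticks and the arrivals of spikes. At time $0$ and at each event it may send one spike along each of its outgoing synapses. Its decisions are arbitrary randomized functions of the ordered list of its past events, including their synapses and labels. It has no other access to time.

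We require that each synapse transmits at most $\nu$ spikes on average in any unit interval. Within this limit the model includes rate codes, counters and digital error correction. The automaton at $o$ produces an output at time $0$ or at one of its events. We denote this time by $t^*$, and the target is $t^*=k$.

In this section $C$ denotes constants that depend only on $b$, $\nu$ and $J$. Note that $S_k\ge1/b$.

**The lower bound.** By (10) there is a finitely supported $u$ with $u_0(o)=1$ and $D:=D(u)\le4/S_k$. Let $\varphi_x(t)$ be the linear interpolation of the values $u_{|k-t|}(x)$ at integer times. It vanishes outside $(0,2k)$. Put $T=2k+4$.

Since delays are at least $1$, only finitely many sites can influence the support of $\varphi$ or its neighbors before time $T$. We discard the others.

A *history* records the ordered events and decisions of all sites up to time $T$, together with the matching of arrivals to emissions. It does not record times. There are countably many histories. For a given history, the event times range over a product of simplices, one for each site. Their density is
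$$\psi=\mathrm{const}\cdot\prod_{\text{arrived spikes}}p(a-s)\prod_{\text{spikes in flight}}\int_{T-s}^\infty p,$$
where $s$ denotes the emission time of a spike and $a$ its arrival time.

Let the vector field $V$ move each event time $t$ at site $x$ with velocity $\varphi_x(t)$. This field is Lipschitz. It is also tangent to the boundary of the product of simplices, since coinciding events at one site have equal velocities and $\varphi_x(0)=\varphi_x(T)=0$.

We integrate by parts against $\chi=\min(t^*,T)-k$ and sum over the histories. This gives
$$\mathbf E\,\varphi_o(t^*)=-\mathbf E[\chi\Lambda],\tag{14}$$
where
$$\Lambda=\frac{\operatorname{div}(\psi V)}{\psi}=\sum_{\text{ticks }(x,t)}\varphi_x'(t)+\sum_{\text{spikes }x\to y}\Big[\frac{p'}p(a-s)\big(\varphi_y(a)-\varphi_x(s)\big)+\varphi_y'(a)\Big].$$
Spikes in flight contribute nothing, because they were emitted after time $2k$. The summation over histories is justified by the following bound on $\mathbf E\Lambda^2$.

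The sum over ticks has mean $0$ and variance $\sum_x\int\varphi_x'^2\le2D$. For the other sum, list the spikes in order of emission and reveal each delay upon emission. The conditional mean of a term is
$$\int\frac{d}{da}\Big[p(a-s)\big(\varphi_y(a)-\varphi_x(s)\big)\Big]da=0.$$
So the terms are martingale differences.

For a spike emitted in $[j,j+1)$, the conditional second moment is at most $C$ times
$$\big(\varphi_y(j+1)-\varphi_x(j)\big)^2+\big(\varphi_x(j+1)-\varphi_x(j)\big)^2+\sum_{i=1}^2\big(\varphi_y(j+i+1)-\varphi_y(j+i)\big)^2 .$$
Each synapse transmits at most $\nu$ such spikes on average, and $c(x)\le2c(x,x)$. Summing, we get $\mathbf E\Lambda^2\le CD$.

Let $M=\mathbf E(t^*-k)^2$. Cauchy–Schwarz gives $\varphi_o(t)\ge1-\sqrt{|t-k|D}$ for all $t$. Hence (14) implies
$$1-M^{1/4}D^{1/2}\le C\sqrt{MD}.$$
So either $M\ge1/(16D^2)$ or $M\ge1/(CD)$. Since $S_k\ge1/b$, both cases give $M\ge S_k/C$.

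**The upper bound.** The automata will evaluate the averages of section 3 digitally, first over a large region and then over smaller and smaller ones.

Take the optimal nonnegative flow for $2^{j_0+1}-1\le k$ layers, where $j_0$ is fixed below. Define $E_s$, $\mu_s$, $s_j$ and $\mu^j$ as in section 4. The distribution $\mu^j$ is supported in the ball $U_j$ of radius $2^{j+1}$ around $o$.

Each site $x$ keeps one of its past events as a *marker*. We write $m_x$ for its time, with $m_x=0$ initially. At scale $j$, the automaton $o$ holds an estimate $Z$ of $\sum_x\mu^j(x)m_x$. Initially $j=j_0$ and $Z=0$.

The protocol consists of *blocks*. A *hold block* stays at scale $j\ge1$ and has $n=0$ rounds. A *move block* passes to scale $j-1$ and has $n=s_j-s_{j-1}$ rounds. Spikes are labeled with their purpose and with the parity of the block number, so that early spikes can be stored and superfluous ones ignored. A block has three steps.

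(i) The site $o$ pauses for $2^{j+1}$ trips around one of its own synapses. It then floods $U_j$ with a wake-up spike that announces the type of the block. Let $t_0(x)$ be the time at which $x$ wakes. Neighbors wake within time $2$ of each other.

(ii) The sites in $U_j$ run $n$ rounds of the simple synchronizer of Awerbuch (1985). At time $t_i(x)$, for $i<n$, site $x$ sends a spike along each of its synapses within $U_j$. The time $t_{i+1}(x)$ is the moment when all spikes of round $i$ have reached $x$. We identify round $i$ with depth $s_j-i$, so that the flow assigns a value $f_e$ to each of these spikes. The new marker is $t_n(x)$.

(iii) By conservation of flow, the weighted mean of the markers has increased by
$$I=\sum_x\mu^j(x)\big(t_0(x)-m_x\big)+\sum_ef_e\,(\mathrm{delay}_e+\mathrm{wait}_e).\tag{15}$$
Here $m_x$ is the old marker, and $\mathrm{wait}_e$ is the time from the arrival of $e$ until its receiver completes that round. Each site estimates its share of (15). It replaces its own time intervals by their tick counts, and delays by their mean. It caps the result at $2^\beta$ and rounds it down to a multiple of $2^{-\beta}$. The shares are added along a breadth-first tree towards $o$, bit by bit from the least significant end, with each site pacing its bits by one of its own synapses. Finally $o$ adds the total $\hat I$ to $Z$.

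We take $\beta$ to be a large constant multiple of $2^j$. The addition is pipelined, so a block always lasts $O(2^j)$ time units. Its timing depends only on the delays. Successive spikes of one kind are at least one time unit apart and cannot overtake each other. The number of labels and the number of spikes per synapse and unit time are bounded by absolute constants.

Because of the pause, there is an integer constant $B$ such that
$$2^{j+1}\le I\le(B-1)2^j.\tag{16}$$

Write $\hat I=I+\zeta-\varrho$, where $\varrho\ge0$ is the loss from capping and rounding. A share $Y$ loses at most $2^{-\beta}(1+Y^2)$. Its moments grow only polynomially in $\beta$, and there are at most $b^{2^{j+2}}$ sites in $U_j$. So we can choose $\beta$ such that $\varrho$ has $L^2$ norm at most $2^{-j}$.

The error $\zeta$ consists of centered Poisson counts and centered delays. Condition on all earlier delays and on the ticks up to the markers. Later ticks are still Poisson, so $\zeta$ has conditional mean zero. The errors of successive blocks are therefore orthogonal.

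We now bound their variance. The first sum in (15) contributes at most $C2^j\sum_x\mu^j(x)^2$, and the delays contribute at most $\sum_ef_e^2$.

For the waiting times, put $t_{-1}(x)=t_0(x)-1$. The spikes that wait for $t_i(x)$ arrive after $t_{i-2}(x)$ and carry the total flow $\mu_{s_j-i}(x)$. Every instant lies in at most two of the intervals $(t_{i-2}(x),t_i(x)]$. So the waiting times contribute at most
$$2\sum_x\sum_{i=1}^n\mu_{s_j-i}(x)^2\,\mathbf E\big[t_i(x)-t_{i-2}(x)\big].$$

These expectations are at most $8$. To see this, note that $t_1\le t_0+4$ at every site. A round acts on the vector of times by a monotone map that commutes with adding constants. The maps of different rounds are independent, identically distributed and independent of $t_0$. Applying $i$ of them to both sides gives $\mathbf Et_{i+1}(x)\le\mathbf Et_i(x)+4$.

Since $\sum_x\mu_s(x)^2\le bE_s$, a block of scale $j$ satisfies
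$$\mathbf E\zeta^2\le C2^j\sum_x\mu^j(x)^2+C\sum_{s_{j-1}\le s<s_j}E_s.\tag{17}$$

Let $X$ be the distance of $\hat I$ from the interval $[2^j,B2^j]$. By (16), $X\le(|\zeta|-2^j)_++\varrho$. Given the delays, the Poisson part of $\zeta$ has weights at most $3$ and variance at most $3I$. The delay part has bounded independent terms and $\sum_ef_e^2\le n$. The inequalities of Bernstein and Hoeffding therefore give
$$\|X\|_2\le C2^{-j}.\tag{18}$$

It remains to schedule the blocks. If $k<8B$, the output is produced at time $0$, with error $O(1)$. Otherwise put $L_j=[4B2^j,8B2^j]$ and choose $j_0\ge1$ with $k\in L_{j_0}$. At scale $j$, the site $o$ runs hold blocks as long as $k-Z>4B2^j$, but at most $4B$ of them. It then runs one move block. On reaching scale $0$ it produces the output.

Suppose that $k-Z$ is within distance $d$ of $L_j$ when scale $j$ begins, and let $d'$ be $d$ plus the sum of the quantities $X$ of this scale. After the hold blocks, and hence also after the move block, $k-Z\le4B2^j+d'$. Only the last hold block and the move block can carry $k-Z$ below $4B2^j-d$. So at the end $k-Z\ge2B2^j-d'$. Thus $k-Z$ is within distance $d'$ of $L_{j-1}$ when the next scale begins.

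At scale $0$ we therefore have $|k-Z|\le8B+\sum X$. Moreover $Z=m_o+\sum(\zeta-\varrho)$ and $0\le t^*-m_o\le C$, where the sums run over all blocks. Hence
$$|t^*-k|\le C+\sum(X+\varrho)+\Big|\sum\zeta\Big|.$$
There are at most $4B+1$ blocks per scale. By (18) and the bound on $\varrho$, the first sum is bounded in $L^2$. By orthogonality, (17), (12) and (10), the last term has second moment at most $CS_k$. This completes the proof of our last result.

**Theorem 4.** *Let $(G,c)$ be symmetric, with $c(x)\le b$ and $c(x,x)\ge c(x)/2$. Fix a delay density on $[1,2]$ with finite Fisher information $J$. Suppose that the rate bound $\nu$ and the number of labels exceed suitable absolute constants. Then, for every integer $k\ge1$,*
$$\frac{S_k}C\ \le\ \inf\,\mathbf E(t^*-k)^2\ \le\ CS_k ,$$
*where the infimum runs over all networks of automata on $G$, and $C$ depends only on $b$, $\nu$ and $J$. In particular, intervals of every length can be timed with uniformly bounded mean square error if and only if $\sum_sP^{2s^2}(o,o)<\infty$.*

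## 6 Conclusions

Under independent jitter, the precision of clock-free temporal coding is limited by an electrical property of the wiring. For small jitter and generic linear functions, the mechanism of Maass already comes within the factor $\sigma^2J$ of this limit, so a more elaborate single-spike neuron gains little.

The choice of weights matters much more. On every symmetric layered wiring, suitable excitatory weights suppress the noise from $s$ layers back, in total, as well as equal weights suppress the noise from $s^2$ layers back. On graphs of bounded degree, automata with unlimited memory and arbitrary codes obey the same law, as long as their clocks are noisy and their firing rates bounded.

Our constructions serve one output and a given horizon, and they assume that no spikes are lost. We have not determined whether linear or integrate-and-fire neurons can attain the order $S_k$ on every graph at fixed jitter. It also remains open whether the logarithmic factor in Theorem 3 is necessary, and for which nonlinear functions the bound of Theorem 1 is attained.

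## References

Awerbuch, B. (1985) *Complexity of network synchronization.* J. of the ACM, vol. 32, 804–823.

Bamieh, B., Jovanović, M. R., Mitra, P., and Patterson, S. (2012) *Coherence in large-scale networks: dimension-dependent limitations of local feedback.* IEEE Trans. on Automatic Control, vol. 57, 2235–2249.

Barooah, P. and Hespanha, J. P. (2007) *Estimation on graphs from relative measurements.* IEEE Control Systems Magazine, vol. 27(4), 57–74.

Chen, F., Lovász, L., and Pak, I. (1999) *Lifting Markov chains to speed up mixing.* Proc. of the 31st ACM Symposium on Theory of Computing, 275–281.

Diaconis, P., Holmes, S., and Neal, R. M. (2000) *Analysis of a nonreversible Markov chain sampler.* Annals of Applied Probability, vol. 10, 726–752.

Di Terlizzi, I. and Baiesi, M. (2019) *Kinetic uncertainty relation.* J. of Physics A, vol. 52, 02LT03.

Gill, R. D. and Levit, B. Y. (1995) *Applications of the van Trees inequality: a Bayesian Cramér–Rao bound.* Bernoulli, vol. 1, 59–79.

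Hammersley, J. M. (1967) *Harnesses.* Proc. of the Fifth Berkeley Symposium on Mathematical Statistics and Probability, vol. 3, 89–117.

Karp, R., Elson, J., Estrin, D., and Shenker, S. (2003) *Optimal and global time synchronization in sensornets.* Technical report, Center for Embedded Networked Sensing, UCLA.

Lall, S., Caşcaval, C., Izzard, M., and Spalink, T. (2021) *Resistance distance and control performance for bittide synchronization.* arXiv:2111.05296.

Lundelius, J. and Lynch, N. (1984) *An upper and lower bound for clock synchronization.* Information and Control, vol. 62, 190–204.

Lyons, R. and Peres, Y. (2016) *Probability on Trees and Networks.* Cambridge University Press.

Maass, W. (1996) *An efficient implementation of sigmoidal neural nets in temporal coding with noisy spiking neurons.* Technische Universität Graz. Journal version: *Fast sigmoidal networks via spiking neurons*, Neural Computation, vol. 9 (1997), 279–304.

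Maass, W. and Natschläger, T. (1997) *Networks of spiking neurons can emulate arbitrary Hopfield nets in temporal coding.* Network: Computation in Neural Systems, vol. 8, 355–371.

Nakano, H., Minami, Y., and Sasa, S. (2021) *Long-range phase order in two dimensions under shear flow.* Physical Review Letters, vol. 126, 160604.

Pólya, G. and Szegő, G. (1951) *Isoperimetric Inequalities in Mathematical Physics.* Princeton University Press.

Ramírez, A. F. and Varadhan, S. R. S. (1996) *Relative entropy and mixing properties of interacting particle systems.* J. of Mathematics of Kyoto University, vol. 36, 869–875.

Singh, M., Fono, A., and Kutyniok, G. (2023) *Expressivity of spiking neural networks.* arXiv:2308.08218.
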